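\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{intheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Efficiency of Splittable Congestion Games\\ through a Single Dual Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Game Efficiency through Linear Programming Duality}, Nguyen Kim Thang states that coarse correlated equilibria of $(\lambda,\mu)$-dual-smooth splittable congestion games have price of anarchy at most $\lambda/(1-\mu)$, and that this is tight for scale-invariant classes of cost functions. With the standard definition of coarse correlated equilibrium the statement is false, so it cannot be proved as printed. We give a game with quartic costs in which the claimed bound is below $11.1$ and an equilibrium costs at least $16$ times the optimum.

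The original proof uses a stronger equilibrium condition, stated in terms of marginal costs. Under that condition we give a short, self-contained proof of the whole theorem, including tightness. The main simplification is in the tightness part, where one gluing step replaces the construction of worst-case instances. For concave costs and continuously divisible weights, the theorem also holds with the standard definition. It fails for monomials of every degree $d\ge2$.
\end{abstract}

\section{Introduction}

The price of anarchy (PoA) compares the cost of the worst equilibrium of a game with the optimal cost. Upper bounds on it usually come from a smoothness inequality \cite{R}, and their proofs take a few lines. Showing that the best such inequality gives the true PoA usually takes much more work.

Thang \cite{T} analyzes the PoA through configuration linear programs. Besides recovering known bounds, that paper introduces dual smoothness in order to answer a question of Roughgarden and Schoppmann \cite{RS} on splittable congestion games. We take the answer \cite[Theorem 5, Informal Theorem 3]{T} as its main theorem, and do not discuss its results on auctions. The theorem makes two claims.
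\begin{itemize}
\item[(A)] In a $(\lambda,\mu)$-dual-smooth splittable congestion game, each coarse correlated equilibrium (CCE) costs at most $\lambda/(1-\mu)$ times the optimum.
\item[(B)] For a scale-invariant class of cost functions, the best bound of this form cannot be improved.
\end{itemize}
In \cite{T}, claim (A) is derived by dual fitting and claim (B) is quoted from \cite{RS}.

\subsection{A one-variable approach}
The usual way to prove a claim like (B) starts from the best pair $(\lambda,\mu)$ and builds bad games. We start from the true PoA and build $(\lambda,\mu)$. Consider how much slack the PoA inequality has when the benchmark must carry some extra load. Let $\kappa$ be the infimum of this slack per unit of extra load, with the load valued at its equilibrium marginal cost. Instances that nearly attain $\kappa$ can be glued to one new resource. The result cannot do better than $\kappa$, and this fact is exactly the dual-smoothness inequality for the new resource.

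\subsection{Overview of Results}

\paragraph{The corrected theorem.}
We call a distribution a \emph{marginal CCE} if no fixed deviation is profitable when it is evaluated at current marginal costs. This is the property that the proof in \cite{T} uses.

\begin{intheorem}
Claim (A) holds for marginal CCE. Claim (B) holds already for pure equilibria of games whose strategies are single resources.
\end{intheorem}

\paragraph{The theorem as printed.}
The word ``marginal'' can be removed for affine costs, but for no higher degree.

\begin{intheorem}
For ordinary CCE, claim (A) holds for concave cost functions and fails for monomials of each degree $d\geq 2$. For these monomials the worst PoA is $\bigl((1+o(1))\,d/\ln d\bigr)^{d+1}$, whereas (A) would bound it by $\bigl((1+\sqrt{d+1})/2\bigr)^{d+1}$.
\end{intheorem}

\subsection{Related works}
The closest work is \cite{RS}. Dual smoothness is its local smoothness condition, written for one resource. Our proof of Theorem~\ref{thm:upper} is its local smoothness argument, and we claim no novelty for it. The tightness statement (Theorem~\ref{thm:tight}) and the constant in Lemma~\ref{lem:mono} are also due to \cite{RS}. Our contributions are the proof of Theorem~\ref{thm:tight} and the lower bounds of Section~\ref{sec:false}.

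The earlier tightness proofs that we know, for splittable \cite{RS} and unsplittable \cite{R,BGR,BV} games, have three stages. They analyze the optimization over $(\lambda,\mu)$ to extract at most two nearly extremal cost functions with their loads. They then design a cyclic or tree-like family of games that balances the two. Finally they evaluate its cost ratio. Our proof needs no extremal functions, no balancing and no evaluation of a ratio. It does borrow the idea of joining rescaled resources into a tree \cite{RS,BGR,BV}, and the geometric weights in our counterexample follow the same constructions.

Duality between equilibrium notions and smoothness proofs is studied in \cite{NR}, and first-order equilibrium notions such as our marginal CCE are studied in \cite{Ah}. For concave costs we use the averaging argument of Even-Dar, Mansour and Nadav \cite{EMN}. The upper bound in Theorem~\ref{thm:growth} is the known one for weighted unsplittable games \cite{AAE,ADGMS}.

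It was known that local smoothness bounds need not extend to CCE in general games \cite{RS}. As we recall, \cite{RS} also reports two observations of von Falkenhausen and Roughgarden: the affine bound does extend to CCE, and an individual game with nonlinear costs can have a CCE costlier than all its correlated equilibria. The worst case over a class was left open. Our account of the details of \cite{RS} rests on \cite{T} and on memory; none of our proofs relies on it.

\subsection{Organization of Paper}
Section~\ref{sec:main} gives the model and proves the corrected theorem. Section~\ref{sec:cce} treats ordinary CCE.

\section{Splittable Congestion Games}\label{sec:main}

\paragraph{Model.}
There are finitely many resources and players. Resource $e$ has a non-decreasing differentiable cost function $\ell_e:[0,\infty)\to[0,\infty)$ with $x\ell_e(x)$ convex. Player $i$ has a weight $w_i\ge0$ and a family of strategies, each a set of resources. A \emph{flow} $u^i$ divides $w_i$ among these strategies and puts load $u^i_e$ on $e$. For a profile $\bm u=(u^i)_i$, write
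\[
u_e=\sum_i u^i_e,\qquad C_i(\bm u)=\sum_e u^i_e\,\ell_e(u_e),\qquad C(\bm u)=\sum_iC_i(\bm u)=\sum_e u_e\ell_e(u_e).
\]
In a \emph{singleton game}, every strategy is one resource. We let weights be continuously divisible. In \cite{T} they are divided in multiples of an arbitrarily small $\epsilon$; the remarks after Theorems~\ref{thm:tight} and~\ref{thm:false} cover that version.

The \emph{marginal cost} of player $i$ on $e$ is $m^i_e(\bm u)=\ell_e(u_e)+u^i_e\ell_e'(u_e)$. The cost $C_i$ is convex in $u^i$.\footnote{Let $F(z)=z\ell(z)$ and $b\ge0$. The derivative of $x\ell(x+b)$ at $x>0$ is $(1-\theta)\ell(x+b)+\theta F'(x+b)$, with $\theta=x/(x+b)$. It is non-decreasing because $\theta$, $\ell$ and $F'$ are non-decreasing and $F'\ge\ell$.}
So $\bm u$ is a pure Nash equilibrium exactly when each player uses only strategies $s$ that minimize $\sum_{e\in s}m^i_e(\bm u)$.

A distribution over profiles $\bm u$ is a \emph{CCE} if, for each player $i$ and each fixed flow $v^i$,
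\begin{equation}\label{eq:cce}
\E\bigl[C_i(v^i,\bm u^{-i})-C_i(\bm u)\bigr]\ge0 .
\end{equation}
This is the definition in \cite[Section 2]{T}. The distribution is a \emph{marginal CCE} if, for each $i$ and $v^i$,
\begin{equation}\label{eq:mcce}
\E\Bigl[\sum_e m^i_e(\bm u)\,(v^i_e-u^i_e)\Bigr]\ge0 .
\end{equation}
By convexity, \eqref{eq:mcce} implies \eqref{eq:cce}. Pure, mixed and correlated equilibria satisfy \eqref{eq:mcce}: consider the deviation $u^i\mapsto u^i+t(v^i-u^i)$ and let $t\downarrow0$.

The proof in \cite{T} uses two properties of its dual variable $\alpha_i$. For feasibility, it needs $\lambda\alpha_i$ to be at most the expected marginal cost of every strategy of $i$. To evaluate the objective, it replaces $\lambda w_i\alpha_i$ by $\E[\sum_e m^i_e(\bm u)u^i_e]$. Together these give \eqref{eq:mcce}.

\begin{definition}[\cite{T}]
Let $\lambda>0$ and $\mu<1$. A cost function $\ell$ is \emph{$(\lambda,\mu)$-dual-smooth} if, for all $n$ and all non-negative $x_1,\dots,x_n$ and $y_1,\dots,y_n$, with sums $x$ and $y$,
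\begin{equation}\label{eq:def}
y\ell(x)+\sum_i x_i(y_i-x_i)\,\ell'(x)\le\lambda\,y\ell(y)+\mu\,x\ell(x).
\end{equation}
A game is $(\lambda,\mu)$-dual-smooth if all its cost functions are.
\end{definition}

Subtracting $x\ell(x)$ from both sides gives the equivalent form
\begin{equation}\label{eq:ds}
\sum_i m_i(y_i-x_i)\le\lambda\,y\ell(y)-(1-\mu)\,x\ell(x),
\qquad\text{where } m_i:=\ell(x)+x_i\ell'(x).
\end{equation}

\subsection{Efficiency of Marginal Equilibria}

\begin{theorem}\label{thm:upper}
In a $(\lambda,\mu)$-dual-smooth game, every marginal CCE and every profile $\bm v$ satisfy $\E[C(\bm u)]\le\frac{\lambda}{1-\mu}\,C(\bm v)$.
\end{theorem}
\begin{proof}
Sum \eqref{eq:mcce} over the players and apply \eqref{eq:ds} to each resource:
\[
0\le\E\Bigl[\sum_e\sum_i m^i_e(\bm u)(v^i_e-u^i_e)\Bigr]\le\lambda\,C(\bm v)-(1-\mu)\,\E[C(\bm u)].\qedhere
\]
\end{proof}

\subsection{Tightness}

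Let $\cL$ be a class of cost functions, not all identically zero. It is \emph{scale-invariant} if it contains $a\ell(bx)$ whenever $\ell\in\cL$ and $a,b>0$. Let $\gamma(\cL)$ be the infimum of $\lambda/(1-\mu)$ over the pairs for which every $\ell\in\cL$ is $(\lambda,\mu)$-dual-smooth, with $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:tight}
Let $\cL$ be scale-invariant, and let $\rho$ be the supremum of the PoA of pure equilibria over singleton games with costs in $\cL$. Then $\rho=\gamma(\cL)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives $\rho\le\gamma(\cL)$. For the converse we may assume $\rho<\infty$.

\medskip\noindent\textbf{Formulation.}
A \emph{rooted instance} consists of a singleton game with costs in $\cL$, a pure equilibrium $\bm u$, a profile $\bm v$, an \emph{extra load} $\delta\ge0$, and a \emph{root} player who has access to only one resource. Its \emph{price} $p$ is the root's marginal cost on that resource in $\bm u$. Let $\bm v^+$ be $\bm v$ with load $\delta$ added to that resource. The \emph{slack} of the instance is
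\[
S:=\rho\,C(\bm v^+)-C(\bm u)\ \ge\ \rho\,C(\bm v)-C(\bm u)\ \ge\ 0 .
\]

\noindent\textbf{Dual Variable.}
Let $\kappa$ be the infimum of $S/(p\delta)$ over rooted instances with $p\delta>0$. There are such instances with one player and one resource, so $0\le\kappa<\infty$. We use two facts.
\begin{itemize}
\item[(i)] Every rooted instance has $S\ge\kappa p\delta$.
\item[(ii)] For all $p,\delta,\eta>0$, some rooted instance with price $p$ and extra load $\delta$ has $S\le\kappa p\delta+\eta$.
\end{itemize}
Fact (i) is immediate. For (ii), take an instance close to the infimum. Multiply its weights, flows and extra load by $b$, and replace each $\ell_e(x)$ by $a\ell_e(x/b)$. All marginal costs are multiplied by $a$, so the equilibrium is preserved, and $(p,\delta,S)$ becomes $(ap,b\delta,abS)$. Thus any positive price and extra load can be reached without changing $S/(p\delta)$.

\medskip\noindent\textbf{Feasibility.}
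We claim that for every $\ell\in\cL$, in the notation of \eqref{eq:ds},
\begin{equation}\label{eq:key}
\kappa\sum_i m_i(y_i-x_i)\le\rho\,y\ell(y)-x\ell(x).
\end{equation}
If $\ell(x)=0$, then $x$ is zero or an interior minimum of $\ell$, so all $m_i$ vanish and \eqref{eq:key} holds. Otherwise all $m_i$ are positive. Number them so that $m_1$ is the largest. Moving all of $y$ to the first coordinate does not decrease the left side, so assume $y_i=0$ for $i\ge2$.

Fix $\eta>0$. Create a resource $e$ with cost $\ell$, and do the following for each $i$.
\begin{itemize}
\item If $y_i<x_i$, add a disjoint instance given by (ii), with price $m_i$ and extra load $x_i-y_i$. Give its root access to $e$ and $x_i$ additional weight. In $\bm u$, this weight goes on $e$. In $\bm v$, an amount $y_i$ of it goes on $e$, and $x_i-y_i$ goes on the player's old resource.
\item If $y_i\ge x_i$, add a player of weight $x_i$ who has access only to $e$.
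\end{itemize}
If $y_1\ge x_1$, the new root is the player added for $i=1$, and $\delta=y_1-x_1$. Otherwise the new root is an additional player of weight $0$ confined to $e$, and $\delta=0$.

The profile $\bm u$ is an equilibrium. Indeed, $e$ has load $x$, so the former root of the $i$-th instance has marginal cost $m_i$ on both of its resources, and nothing has changed for any other player who has a choice. In $\bm v^+$, resource $e$ has load $y$, and each added instance carries the loads of its own $\bm v^+$. The new slack is therefore $\rho\,y\ell(y)-x\ell(x)$ plus the slacks of the added instances. Writing $z_+=\max(z,0)$, facts (i) and (ii) give
\[
\kappa\,m_1(y_1-x_1)_+\ \le\ \rho\,y\ell(y)-x\ell(x)+\kappa\sum_i m_i(x_i-y_i)_+ +n\eta .
\]
Letting $\eta\to0$ proves \eqref{eq:key}.

\medskip\noindent\textbf{Price of Anarchy.}
In \eqref{eq:key}, take $x\ell(x)>0$, $x_i=x/n$ and $y=0$. Letting $n\to\infty$ shows that $\kappa\ge1$. Dividing \eqref{eq:key} by $\kappa$ now gives \eqref{eq:ds} with $\lambda=\rho/\kappa$ and $\mu=1-1/\kappa\in[0,1)$. Hence $\gamma(\cL)\le\lambda/(1-\mu)=\rho$.
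\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:upper} holds verbatim when flows are multiples of $\epsilon$. For Theorem~\ref{thm:tight}, allow only rational weights, flows and extra loads in the definitions of $\rho$ and $\kappa$. The same proof gives \eqref{eq:key} for rational vectors. It extends to all vectors by continuity, because the differentiable convex function $x\ell(x)$ has a continuous derivative. Each rational instance lies on $\epsilon$-grids with $\epsilon$ arbitrarily small, so tightness holds in the discrete model too.

\section{Coarse Correlated Equilibria}\label{sec:cce}

We now assume only \eqref{eq:cce}. Claim (B) is unaffected, since pure equilibria are CCE. It remains to examine claim (A).

\subsection{Concave Cost Functions}

\begin{theorem}\label{thm:concave}
In a $(\lambda,\mu)$-dual-smooth game with continuously divisible weights and concave cost functions, every CCE costs at most $\lambda/(1-\mu)$ times the optimum.
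\end{theorem}
\begin{proof}
Let $\bar{\bm u}=\E[\bm u]$. Since $C_i(v^i,\bm u^{-i})$ is concave in $\bm u^{-i}$, condition \eqref{eq:cce} and Jensen's inequality give
\[
\E[C_i(\bm u)]\le\min_{v^i}C_i(v^i,\bar{\bm u}^{-i})\le C_i(\bar{\bm u})\qquad\text{for all } i.
\]
Since $C$ is convex, we also have $\sum_iC_i(\bar{\bm u})\le\sum_i\E[C_i(\bm u)]$. All these inequalities are therefore equalities. So $\bar{\bm u}$ is a pure equilibrium of cost $\E[C(\bm u)]$, and Theorem~\ref{thm:upper} applies to it.
\end{proof}

\subsection{A Counterexample}\label{sec:false}

Fix an integer $d\ge2$, and let
\[
\mathcal M_d=\{ax^d:a>0\},\qquad r_d=\frac{1+\sqrt{d+1}}2,\qquad g(t)=t(1+t)^d .
\]
The function $g$ is increasing and convex on $[0,\infty)$. We first compute the bound that (A) would give.

\begin{lemma}\label{lem:mono}
There are $\lambda>0$ and $\mu\in(0,1)$ with $\lambda/(1-\mu)=r_d^{\,d+1}$ such that every function in $\mathcal M_d$ is $(\lambda,\mu)$-dual-smooth.
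\end{lemma}
\begin{proof}
Inequality \eqref{eq:def} is trivial for $x=0$, so by homogeneity assume $a=x=1$. As $x_i(y_i-x_i)\le y_i^2/4$, its left side is at most $y+dy^2/4$. Put $z=r_dy$ and $q=1/r_d\in(0,1)$. Since $d/4=r_d^2-r_d$, we have $y+dy^2/4=qz+(1-q)z^2$. By the AM--GM inequality, $z^k\le 1+\frac{k}{d+1}(z^{d+1}-1)$ for $k=1,2$. Hence
\[
qz+(1-q)z^2\le\theta z^{d+1}+1-\theta,\qquad\text{where }\theta=\frac{2-q}{d+1}\in(0,1).
\]
Take $\lambda=\theta r_d^{\,d+1}$ and $\mu=1-\theta$.
\end{proof}

In the next game, a public coin lets two players share two resources without meeting. A player who ignores the coin meets the other half of the time, and this deters deviations.

\begin{lemma}\label{lem:ladder}
Suppose that $r>0$ satisfies
\begin{equation}\label{eq:cond}
t^{d+1}+g(t)+g(y)\ge1\qquad\text{for all } t,y\ge0 \text{ with } 2t+ry=1.
\end{equation}
Then for every integer $K\ge1$, some singleton game with costs in $\mathcal M_d$ has a CCE whose cost, divided by the optimum, is at least
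\begin{equation}\label{eq:ratio}
r^{d+1}\cdot\frac{K+1}{K-1+(1+r)^{d+1}} .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Construction.}
Each level $j=0,\dots,K$ has two resources $e_{j,1},e_{j,2}$ with cost $x^d/r^{j(d+1)}$, and two players $(j,1),(j,2)$ of weight $r^j$. Player $(j,k)$ may use $e_{j,1}$, $e_{j,2}$ and, if $j<K$, also $e_{j+1,k}$. Toss one fair coin. On heads, every player $(j,k)$ puts its whole weight on $e_{j,k}$; on tails, on $e_{j,3-k}$. In both outcomes each resource of level $j$ has load $r^j$, and each player pays $1$.

\medskip\noindent\textbf{Equilibrium.}
A fixed deviation of a player of level $j$ puts $t_1r^j$ and $t_2r^j$ on the resources of level $j$, and $yr^{j+1}$ on its resource of level $j+1$. Here $t_1+t_2+ry=1$, and $y=0$ if $j=K$. The other players put load $0$ or $r^j$, with equal probability, on each of the first two resources. They always put $r^{j+1}$ on the third. With $t=(t_1+t_2)/2$, the expected cost of the deviation is
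\[
\sum_{k=1,2}\frac{t_k^{d+1}+g(t_k)}2+g(y)\ \ge\ t^{d+1}+g(t)+g(y)\ \ge\ 1,
\]
by convexity and \eqref{eq:cond}. So the distribution is a CCE, of cost $2(K+1)$.

\medskip\noindent\textbf{Price of Anarchy.}
Put each player $(j,k)$ with $j<K$ on $e_{j+1,k}$, and player $(K,k)$ on $e_{K,k}$. Level $0$ is empty, each resource of levels $1,\dots,K-1$ contributes $r^{-(d+1)}$ to the social cost, and each resource of level $K$ contributes $(1+1/r)^{d+1}$. Dividing $2(K+1)$ by the total gives \eqref{eq:ratio}.
\end{proof}

\begin{theorem}\label{thm:false}
For every integer $d\ge2$, claim (A) fails for some singleton game with costs in $\mathcal M_d$. For $d=4$, there is a $(\lambda,\mu)$-dual-smooth game with $\lambda/(1-\mu)<11.1$ that has a CCE costing at least $16$ times the optimum.
\end{theorem}
\begin{proof}
Let $d=4$ and $r=2$. In \eqref{eq:cond} we have $t+y=1/2$, so
\[
g(t)+g(y)\ge2g(1/4)=625/512>1 .
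\]
For $K=240$, the ratio \eqref{eq:ratio} is $32\cdot241/482=16$. Lemma~\ref{lem:mono} gives $\lambda/(1-\mu)=\bigl((1+\sqrt5)/2\bigr)^5<11.1$.

For the other degrees it suffices to verify \eqref{eq:cond} for some $r>r_d$, because \eqref{eq:ratio} tends to $r^{d+1}$ as $K\to\infty$.
\begin{description}
\item[Case $d\ge5$.] Choose a rational $r$ with $\max(2,r_d)<r\le\sqrt d$. Then $t+y\ge1/\sqrt d$. By convexity and the binomial theorem,
\[
g(t)+g(y)\ge2g\Bigl(\frac1{2\sqrt d}\Bigr)\ge\frac1{\sqrt d}\Bigl(1+\frac{\sqrt d}2+\frac{d-1}8\Bigr)=1+\frac{(\sqrt d-2)^2+3}{8\sqrt d}>1 .
\]
\item[Case $d=3$.] Take $r=8/5>r_3$. The tangents at $t=1/4$ and $y=1/5$ give
\[
g(t)\ge\tfrac{25}{8}t-\tfrac{75}{256}\ge3t-\tfrac3{10},\qquad
g(y)\ge\tfrac{324}{125}y-\tfrac{108}{625}\ge\tfrac{12}5y-\tfrac15 .
\]
\item[Case $d=2$.] Take $r=11/8>r_2$. The tangents at $t=1/3$ and $y=5/22$ give
\[
t^3+g(t)\ge3t-\tfrac{10}{27},\qquad
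g(y)\ge\tfrac{999}{484}y-\tfrac{675}{5324}\ge\tfrac{33}{16}y-\tfrac7{54}.
\]
\end{description}
In each of the last two cases, the lower bounds add up to $\frac32(2t+ry)-\frac12=1$.
\end{proof}

\paragraph{Remark.}
In these games the weights are rational, and neither the CCE nor the comparison profile splits a weight. Restricting the deviations preserves a CCE, so the examples persist on arbitrarily fine grids. The quartic one works for every $\epsilon=1/N$.

The step of \cite{T} that fails is the assertion that the first dual constraint follows from the definition of CCE. In the quartic game, a player of level $0$ has expected marginal cost $1+4\cdot\frac12=3$ on each resource it uses, but only $\frac12$ on its resource of level $1$.

\subsection{Growth of the Price of Anarchy}

The gap grows quickly with $d$. Define $\Phi_d$ by $g(1/\Phi_d)=1$. Then $\Phi_d>2$, since $g(1/2)>1$. Also $\Phi_d=(1+o(1))\,d/\ln d$, since $g(c\ln d/d)=d^{\,c-1+o(1)}$ for each fixed $c>0$.

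\begin{theorem}\label{thm:growth}
The supremum of the PoA of CCE, over games with costs in $\mathcal M_d$, lies between $(\Phi_d-2)^{d+1}$ and $\Phi_d^{\,d+1}$.
\end{theorem}
\begin{proof}
For $r=\Phi_d-2$, the equation $2t+ry=1$ forces $\max(t,y)\ge1/\Phi_d$. So \eqref{eq:cond} holds, and Lemma~\ref{lem:ladder} gives the lower bound as $K\to\infty$.

For the upper bound, let $\ell_e(x)=a_ex^d$, and put $\|f\|=\bigl(\E\sum_ea_e|f_e|^{d+1}\bigr)^{1/(d+1)}$ for a random load vector $f$. Take a CCE of positive cost, with loads $u$, and an optimal profile, with loads $v$. Summing \eqref{eq:cce} and applying the inequalities of H\"older and Minkowski, we get
\[
\|u\|^{d+1}\le\E\sum_ea_ev_e(u_e+v_e)^d\le\|v\|\bigl(\|u\|+\|v\|\bigr)^d .
\]
Thus $g(\|v\|/\|u\|)\ge1$, which means $\|u\|^{d+1}\le\Phi_d^{\,d+1}\|v\|^{d+1}$.
\end{proof}

\section{Conclusion}
For scale-invariant classes, dual smoothness gives the exact PoA of pure, mixed and correlated equilibria and of marginal CCE. The upper bound is one summation and the lower bound is one gluing step. For ordinary CCE the same bound holds with concave costs but fails for every monomial degree $d\ge2$. We have not determined the exact PoA of CCE for any of these degrees.

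\end{document}
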